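# Heterogeneous Multi-Resource Allocation with Speedup in Fixed Dimension: A Quasi-Polynomial Approximation Scheme and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of mobile resources to demands, each of which needs a subset of the resource types together at a fixed place and time. Suppose that the number of types is fixed and that travel times form a metric of fixed doubling dimension, such as a grid. We show that resources that are an arbitrarily small constant fraction faster can be routed, in quasi-polynomial time, to collect a $1-\epsilon$ fraction of the optimal reward. Starting locations and service durations are arbitrary. Time is measured in a parameter $N$ that bounds the input length, the fleet size and the travel times. Two lower bounds, both for two types, explain the form of this guarantee. Without speedup, the problem is APX-hard on the planar grid. With any constant speedup and a small enough constant $\epsilon$, it requires time $\exp((\log N)^{p/2-o(1)})$ on the grid of dimension $p\ge3$, unless 3SAT can be solved in time $\exp(O(n^{1-c}))$ for some $c>0$. Finally, we remove the speedup for all but a small set of speeds.

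## 1. Introduction

In this paper, we study the problem $mRmD$ of Baxter, Keskinocak, and Singh (2022). Resources of several types travel between demands. A demand pays its reward only if one resource of each requested type is present throughout its service. For example, a home visit may need a nurse and an aide, who arrive from different patients and then leave for different patients.

With one resource type, $mRmD$ is a minimum cost flow problem. With two, it is NP-hard even when travel times are zero. For a set $R$ of types, Baxter et al. give an $|R|$-approximation when all resources start at one location. For arbitrary starting locations, their guarantee uses additional resources and is meant for instances in which nearly all of the reward is attainable. These results do not use geometry, although the applications take place on maps and their experiments on a grid. We ask whether geometry makes near-optimal coordination possible.

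The answer is yes, provided that the resources may travel slightly faster. For a fixed number of types and a fixed doubling dimension, Theorem 3 obtains a $1-\epsilon$ fraction of the optimal reward at speed $1+\eta$. It uses no additional resources and serves every selected demand on time. The running time is quasi-polynomial in $N$, a bound on the input length, the fleet size and the travel times.

In general, neither the speedup nor the quasi-polynomial time can be avoided. Theorem 1 shows APX-hardness on the planar grid at the original speed. Theorem 2 excludes a polynomial-time scheme on the three-dimensional grid, for every constant speedup, unless 3SAT has an $\exp(O(n^{1-c}))$-time algorithm for some $c>0$. Under this hypothesis, for two types, a fixed speedup greater than 1 and a sufficiently small fixed $\epsilon$, the time needed on the grid of dimension $p\ge3$ is
$$\exp\big((\log N)^{\Theta(p)}\big).$$

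Section 2 reviews related work, and Section 3 defines the problem. Sections 4 and 5 present the complexity results and the algorithm. Section 6 removes the speedup for most speeds, and Section 7 concludes. The hardness proofs are in Appendix A.

## 2. Literature Review

The closest work is Baxter et al. (2022). Besides the results above, they prove hardness of approximation by a factor that grows with $|R|$, even with zero travel times. We therefore fix $|R|$. The problem also belongs to vehicle routing with synchronized visits (Bredström and Rönnqvist 2008, Drexl 2012), where most work concerns exact methods and heuristics. We know of no earlier approximation scheme for $mRmD$ with travel times, with or without speedup.

Comparing a faster algorithm with a slower optimum is standard in scheduling (Kalyanasundaram and Pruhs 2000). Frederickson and Wittman (2009) use this comparison for one vehicle with unit time windows and obtain constant factors that improve with speed.

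Our algorithm uses random hierarchical partitions and portals, which go back to Arora (1998) and, for doubling metrics, Talwar (2004). They do not suffice here, because a long service links two distant parts of any partition of space and time. We control these links with two further known ideas. One is linear grouping (Fernandez de la Vega and Lueker 1981), applied to intervals through a common point in the manner of Bansal et al. (2006). The other is the shifting technique of Baker (1994), which we apply to a graph of dependencies between scales.

Geometric lower bounds often concern exact algorithms (Marx and Sidiropoulos 2014) or the dependence of a polynomial-time scheme on $\epsilon$ (Kisfaludi-Bak et al. 2025, Cáceres et al. 2026). Ours concerns the dependence on $N$ for a fixed $\epsilon$. It superposes many scales while increasing the speed by only about the square root of their number. This effect is familiar from Euclidean embeddings of recursive diamond graphs (Newman and Rabinovich 2003). Our planar reduction adapts the encoding of three-dimensional matching by Lenstra, Shmoys, and Tardos (1990).

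## 3. Problem Description

Each resource has a type in $R$ and is at its starting location at time 0. A demand $d\in D$ has a location $x_d$, a nonempty request $M_d\subseteq R$, a start time $\tau_d\ge0$, a duration $\Delta_d\ge1$ and a reward $w_d\geq 1$. Its end time is $e_d=\tau_d+\Delta_d$. The travel times $f$ form a metric on the locations. All data are integers. Let $F\ge1$ bound the travel times, and let $N$ be the maximum of $F$, the number of resources and the input length.

**Definition 1.** A *solution at speed $\sigma$* consists of a set of met demands and a route for each resource. Each met demand $d$ lies on exactly one route of each type in $M_d$. A route that starts at $s$ satisfies $f(s,x_d)\le\sigma\tau_d$ for its first demand $d$, and $f(x_i,x_j)\le\sigma(\tau_j-e_i)$ for consecutive demands $i,j$. The largest reward at speed $\sigma$ is $OPT_\sigma$, and $OPT=OPT_1$.

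By the triangle inequality, deleting demands from a solution preserves feasibility.

**Definition 2.** A *$(1-\epsilon,\sigma)$-approximation algorithm* returns a solution at speed $\sigma$ with reward at least $(1-\epsilon)OPT$.

**Definition 3.** A metric has *doubling dimension* at most $\lambda\ge1$ if every ball can be covered by $2^\lambda$ balls of half its radius.

In such a metric, a set of diameter at most $ra$, $r\ge 1$, whose points are pairwise at least $a$ apart has $(2r)^{O(\lambda)}$ points. The *grid* $\mathbb Z^p$ carries the Manhattan distance. Its subsets have doubling dimension $O(p)$.

**Pre-processing:** Sort the distinct values among $0$, $\tau_d$ and $e_d$, and shorten to $F$ every gap that exceeds $F$. Each difference of two times is unchanged or remains at least $F$, so feasibility at speeds $\sigma\ge1$ is unaffected. We may thus assume that all times lie in $[0,T]$ with $T\le2N^2$.

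## 4. Complexity Results

Table 1 compares the lower bounds with the algorithm of Section 5.

**Table 1.** Summary of results for a small fixed $\epsilon$

| Travel times | Types | Speed | Theorem | Complexity |
|---|---|---|---|---|
| $\mathbb Z^2$ | 2 | 1 | 1 | NP-hard |
| $\mathbb Z^p$, $p\ge3$ | 2 | any constant | 2 | at least $\exp((\log N)^{p/2-o(1)})$, conditionally |
| Fixed doubling dimension $\lambda$ | fixed | any constant $>1$ | 3 | at most $\exp((\log N)^{O(\lambda+1/\epsilon)})$ |

**Theorem 1.** *There is $\epsilon>0$ such that approximating $OPT$ within a factor $1-\epsilon$ is NP-hard, even with two resource types, locations in $\mathbb Z^2$ and polynomially bounded data.*

*Proof.* See Appendix A.1. ∎

**Theorem 2.** *For every $\sigma\ge1$ there is $\epsilon>0$ such that the following holds for every fixed $p\ge3$. Given a 3SAT formula with $n$ clauses, one can construct a number $W$ and an instance of $mRmD$ such that*

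- *$OPT\ge W$ if the formula is satisfiable, and*
- *$OPT_\sigma<(1-\epsilon)W$ otherwise.*

*The instance has two types, one starting location, unit durations and locations in $\mathbb Z^p$. Both $N$ and the construction time are at most $\exp(n^{2/p}(\log n)^{O(1)})$.*

*Proof.* See Appendix A.2. ∎

Running an approximation algorithm on this instance decides the formula, which gives the following.

**Corollary 1.** *Let $\sigma$ and $\epsilon$ be as in Theorem 2, and consider $(1-\epsilon,\sigma)$-approximation algorithms for two types on $\mathbb Z^p$.*

1. *Suppose that 3SAT has no $\exp(O(n^{1-c}))$-time algorithm for any $c>0$. Then for $p\ge3$ and $\alpha<p/2$, no such algorithm runs in time $\exp(O((\log N)^\alpha))$. In particular, none runs in polynomial time.*
2. *Suppose only that 3SAT has no $\exp(O(n^{c}))$-time algorithm for some $c>0$. Then for all large $p$, no such algorithm runs in time $\exp(O((\log N)^{cp/3}))$.*

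Both assumptions are weaker than the Exponential Time Hypothesis. We avoid that hypothesis because refutations of it have been claimed; see the discussion in Bartlmae (2026).

## 5. Approximation Algorithm

In this section, $|R|$, $\lambda$ and $\epsilon\in(0,1/2]$ are fixed, and a rational $\eta\in(0,1]$ is given. Constant factors may depend on the fixed parameters. Constants in exponents of the form $O(\lambda)$ or $O(1/\epsilon)$ are absolute.

We first discard every demand that cannot be met on its own at speed 1. The largest remaining reward $w_{\max}$ is at most $OPT$. We then discard the demands with reward below $\epsilon w_{\max}/|D|$, which loses at most $\epsilon\,OPT$.

An *item* is a remaining demand or a resource. A resource has reward 0, and its start and end times are 0. Number the items $1,\dots,n$. The *class* of a resource is its type, and the class of a demand is $(M_d,\lfloor\log_2w_d\rfloor)$. There are $K=O(\log N)$ classes.

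A *hub* is a pair $(x,t)$ of a location and an integer time in $[0,T]$. We use integer vectors indexed by pairs (hub, type). A *profile* of a demand $d$ is obtained from the zero vector by doing the following for each $r\in M_d$:

- subtract 1, for type $r$, at a hub with $f(x,x_d)\le(1+\eta)(\tau_d-t)$;
- optionally add 1, for type $r$, at a hub with $f(x_d,x)\le(1+\eta)(t-e_d)$.

A profile of a resource uses only the second operation, for its own type.

The algorithm has a parameter $\beta=O\big((\log N/\eta)^{O(\lambda+1/\epsilon)}\big)$, whose value is determined in Step 4 below. A vector is *small* if it has at most $\beta$ nonzero entries, each of absolute value at most $n$. A *zone* is an intersection of at most $\beta$ balls and complements of balls. A *box* is the set of items of one class in one zone whose start times, end times and numbers lie in three given ranges. A *region* is a nonempty union of at most $\beta$ boxes.

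> **Algorithm $\mathcal A$**
>
> 1. For each region $X$, in order of increasing size, and each small vector $b$, let $A(X,b)$ be the largest of the following values, or $-\infty$ if there is none:
>    - $0$, if $b=0$;
>    - the reward of an item of $X$ that has profile $b$;
>    - $A(X_1,b_1)+A(X_2,b_2)$, for disjoint regions $X_1,X_2\subseteq X$ and small vectors with $b_1+b_2=b$.
> 2. Recover the items and profiles that attain $A(\{1,\dots,n\},0)$.
> 3. At each hub and for each type, match the additions with the subtractions. Output the resulting routes.

**Algorithm $\mathcal A$ Description:** Resources pass from one demand to the next through hubs. The value $A(X,b)$ is a reward that can be earned inside $X$ while delivering the net supply $b$ to the hubs. The algorithm combines disjoint regions until all supplies cancel.

**Theorem 3.** *Fix $|R|$, $\lambda$ and $\epsilon$. On metrics of doubling dimension at most $\lambda$, Algorithm $\mathcal A$, run with $\epsilon/4$ in place of $\epsilon$, is a deterministic $(1-\epsilon,1+\eta)$-approximation algorithm for $mRmD$. Its running time is $\exp\big(O\big((\log N/\eta)^{O(\lambda+1/\epsilon)}\big)\big)$.*

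*Proof.* There are $N^{O(\beta^2)}$ regions and $N^{O(\beta)}$ small vectors, which gives the running time. Since only disjoint regions are combined, no item is selected twice. For each selected demand and requested type, the matching supplies a predecessor from which the demand can be reached at speed $1+\eta$. Each item has at most one successor per type. Durations are positive, so following predecessors leads back to a resource. Hence the output is feasible.

It remains to show that, with parameter $\epsilon$, the value is at least $(1-4\epsilon)OPT$. Start with an optimal solution on the remaining demands. Steps 1–3 modify it, each losing at most $\epsilon\,OPT$. Step 4 shows that the recurrence can represent the result. These steps belong to the analysis only.

### Step 1: Partitioning space and time

Let $\delta=\epsilon/(c_\lambda h)\le1/4$, where $c_\lambda$ is a large constant. Choose $h=O(\log N)$ with $2^{h-1}>T$ and $\delta2^h\ge F$.

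Choose $s$ uniformly from $\{0,\dots,2^{h-1}-1\}$. For $0\le i\le h$, the *level-$i$ intervals* are the sets $\{a2^i-s,\dots,(a+1)2^i-s-1\}$, $a\in\mathbb Z$. One level-$h$ interval contains $[0,T]$.

An *$a$-net* is a maximal set of locations with pairwise distances greater than $a$. For each $i<h$, put $a=\delta2^i/4$, order an $a$-net, and choose $\rho$ uniformly from $[a,2a]$. Partition the locations by assigning each to the first net point within distance $\rho$. The *level-$i$ clusters* form the common refinement of the partitions for $i,\dots,h-1$. At level $h$ there is one cluster.

A level-$i$ cluster has diameter at most $\lfloor\delta2^i\rfloor$ and has $2^{O(\lambda)}$ subclusters at the next level. Each part of a partition is a ball minus $2^{O(\lambda)}$ balls, so a cluster is an intersection of $O(h)$ balls and complements of balls.

A *level-$i$ cell* is the product of a level-$i$ cluster and a level-$i$ interval. Cells are nested or disjoint, and a level-0 cell is a single point of space and time. The *events* of an item are its location paired with its start time and with its end time.

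Call a time $t$ *padded* if, for every $i<h$, its level-$i$ interval contains $t\pm\lfloor\delta2^i\rfloor$. Call a location $x$ *padded* if, for every $i<h$, its level-$i$ cluster contains all locations within distance $\delta^22^i$ of $x$.

A time fails at a given level with probability at most $2\delta$. The partition for $i$ splits the ball of radius $\delta^22^i=4\delta a$ around $x$ only if $|f(x,y)-\rho|\le4\delta a$ for some net point $y$. There are $2^{O(\lambda)}$ candidates $y$, each with probability at most $8\delta$. For large $c_\lambda$, a demand therefore has an unpadded location, start time or end time with probability at most $\epsilon$. Fix an outcome in which these demands carry reward at most $\epsilon\,OPT$ in our solution, and delete them.

We will use one consequence repeatedly. *A resource can travel anywhere in a level-$i$ cluster between a padded time and either end of the level-$i$ interval containing that time.*

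### Step 2: Lengthening the services

The *home* of a demand is the smallest cell that contains both of its events. The start lies in the first half of the home's interval, and the end lies in the second half. A *bundle* consists of the demands in our solution with the same class and home. Let $q=\lceil4h/\epsilon\rceil$.

**Lemma 1.** *After deleting reward at most $\epsilon\,OPT$, we can choose rounded times $\tau'_d\le\tau_d$ and $e'_d\ge e_d$ with the following properties.*

*(a) The surviving demands can be met at speed 1 with their rounded times. Each rounded time is padded and lies in the same half of the home as the original time.*

*(b) Take a bundle whose home has level greater than $i$, and a level-$i$ cluster. The rounded starts of the bundle's survivors in this cluster lie in at most $3qh$ level-$i$ intervals. Among these demands, the level-$i$ interval of $\tau'_d$ is a nondecreasing function of $\tau_d$. The same holds for ends.*

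*Proof.* Process $i=h-1,\dots,0$. For each bundle with home above level $i$ and each level-$i$ cluster $C$, let $Y$ be the bundle's current survivors in $C$. Suppose that $Y$ is nonempty, and put $s=\lfloor|Y|/q\rfloor$.

Sort $Y$ by current start time. Mark the level-$i$ intervals that contain the starts of ranks $s+1,2(s+1),\dots$. At most $q$ intervals are marked. A *gap* is a maximal run of unmarked intervals that follows a marked interval within the first half of the home. Each gap contains at most $s$ starts. Delete the first $s$ demands. Cut each gap at the boundaries of the level-$(i+1)$ intervals, and round every start down to the earliest start in its piece. The new times are padded because they were start times before.

To restore feasibility, fix a requested type and a location $o\in C$. All services in $Y$ cross the middle of the home, so they use distinct resources. The $s$ resources of the deleted demands can reach $o$ by the last time of the first marked interval. Call them *spares*.

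Suppose that $s$ spares are at $o$ when a gap begins. For each demand that starts in the gap, one spare reaches it by the rounded start, serves it, and continues along the route of the resource it replaces. The replaced resource follows its old route up to the old start. It then reaches $o$ by the last time of the gap and becomes a spare. Thus there are again $s$ spares at $o$. After the middle of the home, the spares go to the end events of the deleted demands and continue along those routes. Padding makes all these moves possible.

Next apply the same procedure, with time reversed, to the ends of the survivors in $Y$. Rewards in a bundle differ by a factor of at most 2, so each procedure deletes at most a $2/q$ fraction of the reward of $Y$. The total loss is at most $(4h/q)OPT$. This proves (a).

Suppose that the starts in $Y$ occupied $a$ intervals of level $i+1$. At most $q+a$ pieces are nonempty, so after rounding the starts occupy at most $2q+a$ intervals of level $i$. Since $a=1$ at the level of the home, the count never exceeds $3qh$. Later rounding does not change level-$i$ intervals. Finally, all survivors in $Y$ have undergone the same nondecreasing rounding maps at levels $i$ and above. This proves (b). ∎

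From now on, events are taken at the rounded times.

### Step 3: Bounding the links between cells

For a level-$i$ cluster $C$, let $\Gamma_C$ be the graph whose nodes are the level-$i$ cells with cluster $C$. Each surviving demand in $C$ gives an edge between the cells of its two events.

**Lemma 2.** *After deleting further reward at most $\epsilon\,OPT$, every component of every $\Gamma_C$ has at most $G=O((\log N)^{O(1/\epsilon)})$ nodes.*

*Proof.* For cells $Q'\subsetneq Q$, write $Q\to Q'$ if a demand that survives Step 2 has home $Q$ and an event in $Q'$. Then
$$Q\to Q''\ \text{ and }\ Q''\subseteq Q'\subsetneq Q\quad\text{imply}\quad Q\to Q'.\tag{1}$$
By Lemma 1(b), a cell has arcs to at most $L=6qhK$ cells with a given level and cluster.

Let $\pi(Q')$ be the largest cell with an arc to $Q'$. Define $\operatorname{gen}(Q')=1+\operatorname{gen}(\pi(Q'))$, or $0$ if there is no such cell. We claim that
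$$Q\to Q'\quad\text{implies}\quad\operatorname{gen}(Q')-\operatorname{gen}(Q)\in\{0,1\}.\tag{2}$$
Use downward induction on the level of $Q'$. The claim is clear if $Q=\pi(Q')$. Otherwise $\pi(Q')\to Q$ by (1). Then $\operatorname{gen}(Q)-\operatorname{gen}(\pi(Q'))\in\{0,1\}$ by induction, which gives (2).

Put $z=\lceil1/\epsilon\rceil$. Group the demands by the value of gen at their home, modulo $z$, and delete the group with the least reward. Keep the arcs and gen unchanged.

Consider a component of $\Gamma_C$ with more than one node, and let $\mathcal H$ be the set of homes of its non-loop edges. If two such edges share a node, their homes are equal or, by (1), joined by an arc. So $\mathcal H$ is connected by arcs, ignoring direction. It follows that a largest member $Q^*$ of $\mathcal H$ contains all the others. By (2) and the deletion, there is also an integer $g$ with $g<\operatorname{gen}(Q)<g+z$ for all $Q\in\mathcal H$.

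Let $Q\in\mathcal H$ and $Q\subseteq Q'\subsetneq Q^*$. A path in $\mathcal H$ from $Q$ to $Q^*$ contains an arc $Q_1\to Q_2$ with $Q_2\subseteq Q'\subsetneq Q_1$. By (1) and (2), $\pi(Q')$ exists and $\operatorname{gen}(Q')\ge\operatorname{gen}(Q_1)>g$. Each application of $\pi$ lowers gen by one. Hence at most $z$ applications take $Q$ to one of the at most $h+1$ cells containing $Q^*$.

All cells in this sequence have clusters that are ancestors of $C$, and a cell has arcs to at most $hL$ such cells. Thus $|\mathcal H|\le(h+1)(hL+1)^z$, and the component has at most $L|\mathcal H|$ nodes. ∎

### Step 4: Representing the solution in the recurrence

The surviving items are the surviving demands and all resources. A *trip* is a move along a route from the end event $(x,t)$ of an item to the start event $(y,t')$ of the next demand. Its *length* is $g=t'-t\ge f(x,y)$.

We assign a hub to each trip. If $g=0$, use $(y,t')$. Otherwise let $2^j\le g<2^{j+1}$ and $a=\lfloor\eta2^j/5\rfloor$. If $a=0$, again use $(y,t')$. If $a\ge1$, use $(y',t'')$, where $y'$ is a point of a fixed $a$-net within distance $a$ of $y$, and $t''$ is a multiple of $a$ in $[t'-2a,t'-a]$. Then $f(y',y)\le t'-t''$ and
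$$f(x,y')\le g+a\le(1+\eta)(g-2a)\le(1+\eta)(t''-t).$$
Rounding only lengthened the services, so these hubs define a valid profile for every surviving item. For a set $Z$ of such items, let $b(Z)$ be the sum of their profiles. Trips with both ends in $Z$ cancel in this sum.

Consider the trips of length at least $\delta^22^i$ that have an event in a given level-$i$ cell. For a fixed $j$, their hubs have locations and times in ranges of diameter $O(2^j/\delta^2)$. Distinct hub locations, and distinct hub times, are at least $\max\{a,1\}\ge\eta2^j/10$ apart. These trips therefore use at most
$$H=O\big(h(\delta\eta)^{-O(\lambda)}\big)$$
hubs in total. They include every trip with exactly one event in the cell, because the destination of a trip is padded. At level 0 they include every trip of positive length with an event in the cell.

A *level-$i$ group* is the set of surviving items with events in one component of $\Gamma_C$, where $C$ is a level-$i$ cluster. Trips with exactly one end in a group use at most $GH$ hubs. Each group above level 0 is partitioned into $O(G)$ groups of the next level. All surviving items form one level-$h$ group.

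Divide each level-$i$ group into *blocks*, according to class and to the level-$i$ intervals of the rounded start and end. A group has at most $KG^2$ blocks. The *box of a block* has the block's class and cluster, the smallest ranges that contain the block's *original* start times and end times, and no restriction on item numbers. The box of a subblock is contained in the box of its block.

We claim that distinct level-$i$ blocks have disjoint boxes. This is clear for different classes or clusters, so suppose that both agree. For a block, let $J$ be the smallest interval of level at least $i$ that contains its rounded times. Its original times also lie in $J$. If $J$ has level greater than $i$, the original starts lie in its first half and the original ends in its second half. Hence, for every item in the box, $J$ is the smallest interval of level at least $i$ that contains both original times. Blocks with different $J$ thus have disjoint boxes. Distinct blocks with the same $J$ belong to one bundle, and Lemma 1(b) separates their start ranges or their end ranges. This proves the claim.

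Now assemble the surviving items by disjoint unions of two sets at a time. Build each level-0 group by adding its items in order of their numbers. Build each higher group by adding its subgroups one by one. Associate a set $X(Z)\supseteq Z$ with each set $Z$ that appears:

- For a single item being added, take the item itself, which is a box.
- For an initial part of a level-0 group, take the boxes of the group, restricted to the corresponding range of numbers.
- For a union of groups of one level, take the boxes of their blocks.

At each union, the sets associated with the two parts are disjoint and lie in the set associated with the whole. Each $X(Z)$ consists of $O(KG^3)$ boxes, and each $b(Z)$ has $O(G^2H)$ nonzero entries. Choose $\beta$ above these bounds and large enough that clusters are zones. Then every $X(Z)$ is a region and every $b(Z)$ is small.

The value $A(X,b)$ does not decrease when $X$ grows. By induction, $A(X(Z),b(Z))$ is therefore at least the reward of $Z$. For the set of all surviving items, $b(Z)=0$ and the reward is at least $(1-4\epsilon)OPT$. ∎

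## 6. Extension

In applications, the travel speed is an estimate. The hard instances of Theorem 1 depend on its exact value. We show that, for every instance, most speeds need no speedup.

**Theorem 4.** *Fix $|R|$, the doubling dimension $\lambda$, and $\epsilon$. Let $W=2+\sum_dw_d$. Given rationals $\rho\in(0,1)$ and $\sigma\in[1,2]$, one can compute a solution at speed $\sigma$ in time $\exp\big((\log N\cdot\log W/\rho)^{O(1)}\big)$. For each instance, its reward is at least $(1-\epsilon)OPT_\sigma$ for all $\sigma$ outside a union of intervals of total length at most $\rho$.*

*Proof.* Let $1/\eta\ge4$ be an integer, put $\sigma_j=j\eta$, and suppose that $\sigma_{j+2}\le\sigma<\sigma_{j+3}$. Before pre-processing, multiply start times and durations by $j$ and travel times by $1/\eta$. Speed 1 in the new instance is speed $\sigma_j$ in the old one. Theorem 3 gives reward at least $(1-\epsilon/2)OPT_{\sigma_j}$ at speed $(1+\eta)\sigma_j\le\sigma$.

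This suffices unless $OPT_{\sigma_j}<(1-\epsilon/2)OPT_{\sigma_{j+3}}$. The optimum is a nondecreasing, integer-valued function of the speed, bounded by $W$. Each residue class modulo 3 therefore contains $O(\epsilon^{-1}\log W)$ exceptional indices $j$. Each accounts for an interval of length $\eta$. Take $\eta$ to be a small constant times $\rho\epsilon/\log W$. ∎

## 7. Conclusions

We have shown that $mRmD$ with a fixed number of types and a fixed doubling dimension has a quasi-polynomial approximation scheme with an arbitrarily small speedup. Without speedup, the problem is APX-hard on the planar grid. With speedup, quasi-polynomial time is necessary from dimension three onward, under the first assumption of Corollary 1.

The algorithm establishes what is computable and is not meant for implementation. Our lower bound does not exclude a polynomial-time scheme with speedup in the plane, and this is the main question left open. It also remains to determine the constant in the exponent $\Theta(p)$ and to handle travel costs in the objective.

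## Appendix A. Proofs of Theorems

An instance of three-dimensional matching (3DM) has a set $U$ of elements, divided into equal parts $U_1,U_2,U_3$, and a set of triples with one element from each part. We use the following known result. It combines the PCP of near-linear length of Dinur (2007) with the linear-size reductions of Papadimitriou and Yannakakis (1991) and Petrank (1994).

**Fact 1.** *There are constants $\gamma\in(0,1)$ and $D_0\ge3$ and a polynomial-time reduction from 3SAT with $n$ clauses to 3DM with $n(\log n)^{O(1)}$ triples, in which every element lies in between 1 and $D_0$ triples. If the formula is satisfiable, there is a perfect matching. Otherwise, every matching has at most $(1-\gamma)|U|/3$ triples.*

Below, $n$ denotes the number of triples.

### A.1. Proof of Theorem 1

Number the elements $1,\dots,3m$ and the triples $1,\dots,n$. Give an element of $U_1$, $U_2$ or $U_3$ the request $\{1\}$, $\{2\}$ or $\{1,2\}$, respectively. Construct the following instance, in which every demand has reward $|M_d|$.

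- For each triple $v$, one resource of each type starts at $(0,v)$.
- For each $u\in v$, an *early* demand at $(u,v)$ has the request of $u$. It starts at time $u$ and ends at time $3m+v$.
- For each $u$, *late* demands at $(u,n+1)$ have the request of $u$, start time $3m+n+1$ and duration 1. There is one if $u\in U_1\cup U_2$, and there are $\deg(u)-1$ if $u\in U_3$.

A resource serves at most one early and one late demand, so the reward is at most $4n$. A resource from $(0,v)$ can reach exactly the early demands with second coordinate $v$. After the early demand at $(u,v)$, it can reach exactly the late demands of $u$.

Given a perfect matching, let the two resources of each matched triple serve its elements in $U_1$ and $U_2$ separately. Let those of every other triple serve its element in $U_3$ together. The reward is $4n$.

Conversely, suppose that the reward is $4n-z$. Call a triple *full* if both of its resources serve two demands. At most $z$ triples are not full. Full triples whose resources work separately have distinct elements in $U_1$ and in $U_2$. At least $m-z$ elements $u\in U_3$ lie only in full triples. For each such $u$, the resources of some triple containing $u$ work separately, since $u$ has only $\deg(u)-1$ late demands. This gives a matching of size at least $m-z$. In the unsatisfiable case, $z\ge\gamma m\ge\gamma n/D_0$. ∎

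### A.2. Proof of Theorem 2

We may assume that $\sigma$ is an integer. The construction makes every resource take part in $h$ copies of the 3DM instance at once, at $h$ different scales. Single-type demands keep the resources on prescribed tracks. Joint demands reward them for arriving at certain sites in prescribed numbers. We write $\|\cdot\|$ for the maximum norm.

#### A gadget that rewards a given number of resources

A *gadget of size $M$* lies on a line and has rounds $i=1,\dots,4\sigma M$. A resource can serve one demand per round and can move at most $2\sigma$ per round. Put $c=1/(12\sigma)$. For $a,b\in\{1,\dots,M\}$, the gadget has

- in each round $i$, a type-1 demand at $i-4\sigma a$, with reward 1;
- in each round $i$, a type-2 demand at $4\sigma b-i$, with reward 1;
- in round $2\sigma(a+b)$, a joint demand at $2\sigma(b-a)$, with reward $2+c$.

Two opposite streams of $M$ resources each, moving one position per round, collect $(8\sigma+c)M^2$. We *normalize* the rewards by dividing them by $(4\sigma+c/2)M$, so that the streams collect 1 per resource. Let $\kappa=c/(8\sigma+c)=1/(96\sigma^2+1)$.

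**Lemma 3.** *If $z\ge1$ resources use a gadget of size $M$, their normalized reward is at most $z(1-\kappa(1-\varphi))$, where $\varphi=\min\{z/(2M),\,2M/z\}$.*

*Proof.* Let $\mu$ count the pairs (resource, round) without a served demand, and let $Y$ count the joint demands met. Before normalization, the reward is $4\sigma Mz-\mu+cY$.

Call a transition between consecutive rounds *bad* for a resource if the resource misses either round. There are at most $2\mu$ bad transitions in total. In round $i$, the demands that request type 1 have positions congruent to $i$ modulo $4\sigma$, and those that request type 2 have positions congruent to $-i$. On a transition that is not bad, type 1 therefore moves by $+1$ and type 2 by $-1$.

Suppose that the same two resources serve joint demands in rounds $i<i'$. Interpolate their positions linearly across missed rounds. The difference of their positions is zero in both rounds. It increases by 2 on a transition that is bad for neither, and it decreases by at most $4\sigma$ on any other. So at least $(i'-i)/(2\sigma+1)$ of these transitions are bad for one or the other. For one of the two, at least $(i'-i)/(6\sigma)$ are bad.

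Call round $i$ *dense* for a resource if some $i'>i$ has this last property. Take the first dense round $i$ and its interval $[i,i')$, then the first dense round at or after $i'$, and so on. These disjoint intervals cover all dense rounds. Hence a resource has at most $6\sigma$ dense rounds per bad transition.

Every joint demand, except the last one of each pair, is served in a round that is dense for one of its resources. Thus $Y\le z^2/4+12\sigma\mu$. Also $Y\le M^2$. The reward is therefore at most
$$4\sigma Mz+c\min\{z^2/4,M^2\}=zM(4\sigma+c\varphi/2).$$
Normalizing gives the claim. ∎

#### Wires

A *wire* is a pair $(u,v)$ of an element $u$ and a triple $v$ containing it.

**Lemma 4.** *One can construct integers $E\geq1$ and $2=t_1<t_2<t_3<t_4<t_5$, with $B=2t_5=O(n^{1/p})$, and continuous $B$-periodic functions $\zeta_{uv}:\mathbb R\to[0,E]^p$ with $\zeta_{uv}(B-t)=\zeta_{uv}(t)$, such that:*

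*(W1) Between consecutive even integers, each coordinate has the form $2a+st$ with $a\in\mathbb Z$ and $s\in\{0,\pm1\}$. Also, $\zeta_{uv}=0$ on $[0,4E]$.*

*(W2) On $[0,t_2]$, $\zeta_{uv}$ depends only on $u$. The point $\zeta_{uv}(t_5)$ depends only on $v$.*

*(W3) At each time in $[t_2,t_4]$, wires with different elements are at least 1 apart in $\|\cdot\|$. At each time in $[t_3,t_5]$, the same holds for wires with different triples.*

*Proof.* Take the grid $\{8,16,\dots,8b\}^p$, with $b=O(n^{1/p})$ large enough to give every element and every triple its own segment of $D_0$ consecutive grid points. Give each wire its own port in the segment of its element and its own port in the segment of its triple. Let $E=8b+2$.

Each wire waits at the origin until time $4E$. Its coordinates then rise at unit rate until it reaches the first point of its element's segment, where it waits until $t_2=5E$. It slides to its port by $t_3=t_2+8D_0$.

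For fixed $p$, any permutation of the grid points can be carried out in $O(b)$ stages, each of which swaps the ends of disjoint grid edges (Alon, Chung, and Graham 1994). We use these stages to move the wires to their ports at the triples. A stage takes 12 time units. In each swap, one participant steps 2 units sideways, both travel 8 units parallel to the edge, and the first steps back. All wires stay at least 2 apart. Let $t_4$ be the end of the last stage.

Finally, each wire slides to the first point of its triple's segment by $t_5=t_4+8D_0$. Extend by reflection and periodicity. Every move begins and ends at an even time and at even coordinates, which gives (W1). ∎

#### Tracks

Let $\Lambda$ be an integer constant, chosen at the end. For $0\le j\le h$, define
$$V=\Lambda B,\qquad h=pVB,\qquad g_j=B^{h-j},\qquad \ell_j=12\sigma pV g_j,\qquad T=\ell_0.$$
Note that $\ell_{j-1}=12\sigma hg_j$. For $1\le j\le h$, a *$j$-slot* is an interval $[a\ell_{j-1},(a+1)\ell_{j-1}]\subseteq[0,T]$ with $a\in\mathbb Z$.

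For a sequence $\omega_1,\dots,\omega_h$ of wires, put $P_0=0$. On each $j$-slot, put
$$P_j(t)=\begin{cases}P_{j-1}(t)+\ell_j\,\zeta_{\omega_j}(t/\ell_j)&\text{if the slope of }P_{j-1}\text{ on the slot has norm less than }V,\\ P_{j-1}(t)&\text{otherwise.}\end{cases}$$
This is well defined, because $P_{j-1}$ is affine on each $j$-slot. All slopes are integer vectors, and the added term vanishes at the ends of the slot. Thus the *track* $P=P_h$ is $V$-Lipschitz in $\|\cdot\|$ and is integral at integer $t$.

The *copy* of a track in a $j$-slot is the restriction of $(P_0,\dots,P_{j-1})$ to the slot. The copy is *active* if the first case above applies. In that event, the first case also applied at all earlier levels.

**Lemma 5.** *(a) Every coordinate of $P(t)-P_i(t)$ lies in $[0,\frac13\operatorname{dist}(t,\ell_i\mathbb Z)]$.*

*(b) If two tracks have different copies in a $j$-slot, then $\|P(t)-P'(t)\|\ge\frac23\operatorname{dist}(t,\ell_{j-1}\mathbb Z)$ throughout the slot.*

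*Proof.* The term of a level $j>i$ has coordinates in $[0,E\ell_j]$. By (W1), it vanishes unless $4E\ell_j<\operatorname{dist}(t,\ell_{j-1}\mathbb Z)\le\operatorname{dist}(t,\ell_i\mathbb Z)$. Summing a geometric series of ratio $1/B\le1/4$ gives (a).

For (b), let $i<j$ be the first level at which the copies differ. On the slot, some coordinate of $P_i-P'_i$ is a nonzero function $2a\ell_i+st$ with $a\in\mathbb Z$ and $s\in\{0,\pm1,\pm2\}$. Its absolute value is at least $\operatorname{dist}(t,\ell_i\mathbb Z)$. Apply (a) to both tracks, and use $\ell_i\mathbb Z\subseteq\ell_{j-1}\mathbb Z$. ∎

#### The instance

Call the integers $0,\dots,T-1$ *steps*. Consider an active copy in a $j$-slot with left end $t_0$. Let $\nu$ be the number of tuples $(u_1,\dots,u_{j-1})$ that are the elements of some sequence of wires generating this copy. Put $M=\nu|U|^{h-j}$. The copy has

- one *entry site* of size $|U|M$, at step $t_0+t_1\ell_j$;
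- for each $u$, an *element site* of size $M$, at step $t_0+t_2\ell_j$;
- for each $v$, a *triple site* of size $3M$, at step $t_0+t_5\ell_j$.

A site at step $t$ is located at $P(t)=P_j(t)$. Here $P$ is any track with this copy whose $j$th wire has the site's element or triple, if one is specified. This is well defined by (W1) and (W2). Sites of different levels have different steps. By Lemma 5(b) and (W3), distinct sites at one step have distinct integer locations.

Let $m=|U|^h$, which bounds every size. There are $m$ resources of each type, all starting at the origin. Put $Z=2m$, $\Theta=2pV$ and $\iota=1/(16\sigma^2m)$. Every demand has duration $\iota$.

- For each step $t$, each track point $P(t)$ and each type, there are $m$ single-type *track demands* at $P(t)$, with start time $\Theta t$ and reward 1.
- Each site of level $j$ at step $t$ carries a gadget of its size. The gadget lies parallel to the first axis, with position 0 at the site and lengths multiplied by $\iota$. Round $i$ starts at time $\Theta t+1+2i\iota$. The normalized rewards are multiplied by $\ell_{j-1}/h$.

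A gadget stays within distance $1/4$ of its site, and its start times differ by less than $1/(2\sigma)$. At speed $\sigma$, a resource therefore uses at most one gadget per step, and it obeys the movement bound in Lemma 3. At speed 1, a resource can follow a track, serve a track demand at every step, and join a stream at every site it passes. Indeed, a gadget ends by time $\Theta t+2$, and the distance to the next track point is at most $pV+1/4\le\Theta-2$.

To obtain integer data and unit durations, multiply lengths and times by $1/\iota$ and clear the denominators of the rewards. We analyze the unscaled instance. There are at most $(3n)^h$ tracks, and $h=O(n^{2/p})$. Hence $N$ and the construction time are $\exp(O(n^{2/p}\log n))$.

#### The satisfiable case

Let $v(u)$ be the triple containing $u$ in a perfect matching. For each $(u_1,\dots,u_h)\in U^h$, send one resource of each type along the track with wires $(u_j,v(u_j))$.

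Fix an active copy in a $j$-slot. A sequence of wires generates it exactly when, for each $i<j$, $\zeta_{\omega_i}$ equals a prescribed affine function on a prescribed unit interval with integer ends. By symmetry, we may take this interval in $[0,t_5]$.

- If it lies in $[0,t_2]$, the condition depends only on the element.
- If it lies in $[t_2,t_4]$, all wires that satisfy it have the same element.
- If it lies in $[t_4,t_5]$, all wires that satisfy it have the same triple.

In each case, either no matched wire satisfies the condition, or every element with a satisfying wire has a satisfying matched wire. Thus either $0$ or $\nu$ tuples $(u_1,\dots,u_{j-1})$ generate the copy. Every site is consequently passed by no resource, or by exactly its size in resources of each type. With gadget rewards shared equally, a resource earns $T$ from track demands and $3\ell_{j-1}/h$ from each $j$-slot in which its copy is active.

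Fix a track and choose $t$ uniformly from $[0,T)$. The slopes $\zeta'_{\omega_i}(t/\ell_i)$ depend on the independent digits $\lfloor t/\ell_i\rfloor\bmod B$. They have mean zero and coordinates in $[-1,1]$. A copy at $t$ is inactive only if some partial sum of these slopes has norm at least $V$. By Kolmogorov's maximal inequality, applied to each coordinate, this has probability at most $ph/V^2=p^2/\Lambda$. Therefore
$$OPT\ge ZT\,(4-3p^2/\Lambda).\tag{3}$$

#### The unsatisfiable case

Fix a solution at speed $\sigma$. A resource *misses* a step if it serves no track demand at that step. Let $\mu$ be the total number of misses. A resource *uses* a site if it serves a demand in the site's gadget. Put $\theta=\gamma/40$, and call a used site *balanced* if $\varphi\ge1-\theta$ in Lemma 3. In a given $j$-slot, call a resource

- *rough* if it misses $g_j$ consecutive steps in the slot;
- *wasteful* if, at one of the slot's three site steps, it uses no balanced site;
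- *good* if it is neither rough nor wasteful.

Give each pair (resource, $j$-slot) the weight $\ell_{j-1}/h$. Over all levels, these weights sum to $ZT$. Let $W_r$ and $W_w$ be the weights of the rough pairs and of the wasteful pairs. Sharing each gadget's reward equally among its users and applying Lemma 3, we obtain
$$\text{reward}\le4ZT-\mu-\kappa\theta W_w.\tag{4}$$

A maximal run of $r$ misses makes a resource rough only at levels with $g_j\le r$. At such a level, the slots that meet the run have total length at most $r+2\ell_{j-1}=r+24\sigma hg_j$. These values $g_j$ sum to at most $2r$. Hence
$$W_r\le49\sigma\mu.\tag{5}$$

**Lemma 6.** *The three sites that a good resource uses in a slot belong to one copy. The element of its element site belongs to the triple of its triple site.*

*Proof.* Consider the demands that the resource serves from its entry site to its triple site. Attach to each one a track that defines its location or its site. Take two consecutive demands, at steps $t\le t'$, with tracks $P$ and $P'$. The resource is not rough, so $t'-t\le g_j$. Accounting for its travel, the widths of gadgets and the movement of $P'$ gives
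$$\|P(t)-P'(t)\|\le\sigma(\Theta g_j+2)+\tfrac12+Vg_j\le\ell_j/2.$$
Since $\operatorname{dist}(t,\ell_{j-1}\mathbb Z)\ge2\ell_j$, Lemma 5(b) shows that the two tracks have the same copy. So all attached tracks have the copy of the entry site, which is active.

By Lemma 5(a), $\|P_j(t)-P'_j(t)\|\le\ell_j/2+\ell_j/6<\ell_j$. The $j$th wires of the two tracks are thus less than 1 apart at the local time $(t-t_0)/\ell_j$. Because $\ell_j>g_j$, some served demand has its local time in $[t_3,t_4]$. By (W3), its $j$th wire has the element of the element site and the triple of the triple site. ∎

**Lemma 7.** *In every slot, at least $\gamma Z/20$ resources are not good.*

*Proof.* In a copy whose element sites have size $M$, measure numbers of resources in multiples of $2M$. A balanced element site has at most $1/(1-\theta)$ users. Call a triple site *clean* if it has more than $2.6$ good users.

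By Lemma 6, each of the three element sites of a clean triple supplies more than
$$2.6-\frac{2}{1-\theta}>\frac1{2(1-\theta)}$$
of these users, which is more than half of its own users. The clean triples of a copy therefore form a matching, and there are at most $(1-\gamma)|U|/3$ of them. Each clean site is balanced and has at most $3/(1-\theta)$ users.

If a copy has a clean site, its entry site is balanced and has at least $(1-\theta)|U|$ users. Entry sites have at most $Z$ users in total. Summing over copies, the number of good resources at clean sites is at most
$$\frac{1-\gamma}{(1-\theta)^2}\,Z\le(1-\gamma/2)Z.$$

Any other triple site with a good user is balanced. It has at least $3(1-\theta)>2.9$ users, of which at most $2.6$ are good. Its good users thus number at most 9 times its other users. If $Y$ resources are not good, it follows that $Z-Y\le(1-\gamma/2)Z+9Y$. ∎

Lemma 7 gives $W_r+W_w\ge\gamma ZT/20$. Since $\kappa\theta\le1/(49\sigma)$, inequalities (4) and (5) yield
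$$OPT_\sigma\le ZT(4-\rho),\qquad\text{where }\rho=\kappa\theta\gamma/20.$$
Choose $\Lambda\ge6p^2/\rho$, $W=ZT(4-\rho/2)$ and $\epsilon=\rho/8$. By (3), $OPT\ge W$ in the satisfiable case. In the unsatisfiable case, $OPT_\sigma<(1-\epsilon)W$. The constant $\epsilon$ depends only on $\sigma$. Together with Fact 1, this proves the theorem. ∎
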